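\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\IT}{$2\textsc{p}\mathrm{IT}_{n,m,t,\epsilon}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Quantum Communication Complexity of Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belovs, Castellanos, Le Gall, Malod and Sherstov showed that quantum communication gives a quadratic advantage for testing closeness of two low-norm distributions from classical samples. We ask whether this advantage persists when the players' samples may be correlated and the task is to detect the correlation. Alice and Bob hold the two coordinates of $t$ samples from a distribution over $[n]\times[m]$, where $n\ge m$, and must decide whether it is a product distribution or $\epsilon$-far from one. We show that for every small constant $\epsilon$, and every $t$ above the information-theoretic threshold, the quantum communication complexity of this problem is
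\[
\tilde\Theta\big(\sqrt m\,(n/t)+\sqrt m\,(n/t)^{1/3}+m^{1/3}\big).
\]
This is the square root of the best known classical cost for $t\le n$. For larger $t$ a quadratic advantage is impossible, and for $t\ge n\sqrt m$ the complexity is the $2/3$ power of the classical cost. The lower bound allows prior entanglement and any number of rounds. Its main ingredient is a sensitivity bound for polynomials on contingency tables that improves polynomially on Markov's inequality.
\end{abstract}

\section{Introduction}
\paragraph{Background.}
Andoni, Malkin and Nosatzki~\cite{AMN19} introduced two-party distribution testing through two problems. In closeness testing, each player has $t$ samples from a separate distribution over $[n]$, and for constant distance the classical communication complexity is $\tilde\Theta(n^2/t^2+1)$. Belovs, Castellanos, Le Gall, Malod and Sherstov~\cite{BCLMS20} proved that, for distributions of low $l_2$-norm, the quantum complexity is the square root of this.

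The second problem is independence testing, denoted \IT{}. There is a single unknown distribution $p$ over $[n]\times[m]$, where $n\ge m\ge2$, with marginals $\alpha$ and $\beta$. Alice receives the first coordinates of $t$ samples from $p$, and Bob receives the second coordinates. With probability at least $2/3$, they must output ``PRODUCT'' if $p=\alpha\otimes\beta$, and ``FAR'' if $\|p-\alpha\otimes\beta\|_1\ge\epsilon$.\footnote{In \cite{AMN19} the distance is measured to the nearest product distribution. The two distances are within a factor~3 of each other.} We assume that $t$ exceeds the sample complexity of the problem~\cite{DK16}, that is,
\begin{equation}\label{ic}
t\ge C\max\big(n^{2/3}m^{1/3}\epsilon^{-4/3},\ \sqrt{nm}\,\epsilon^{-2}\big)
\end{equation}
for a large absolute constant $C$. For constant $\epsilon$, the protocol of \cite{AMN19} uses $\tilde O(n^2m/t^2+nm/t+\sqrt m)$ bits. That paper proves an $\Omega(\sqrt m)$ lower bound for classical one-way protocols and conjectures that its whole tradeoff is optimal. We know of no earlier work on the quantum communication complexity of the problem.

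\paragraph{Our results.}
We ask whether the quadratic advantage of \cite{BCLMS20} extends to independence testing. The answer depends on the number of samples. Define
\[
\Phi=\sqrt m\,\frac nt+\sqrt m\Big(\frac nt\Big)^{1/3}+m^{1/3}.
\]

\begin{theorem}\label{th:ub}
For $n^{-1/4}\le\epsilon\le1$, the problem \IT{} has a quantum protocol with $\tilde O(\Phi/\epsilon^2)$ qubits of communication and no prior entanglement.
\end{theorem}

The theorem makes no assumption on the norm of $p$ or of its marginals. For $t\le n$, the condition $\epsilon\ge n^{-1/4}$ already follows from~\eqref{ic}. Our main result is that all three terms of $\Phi$ are necessary.

\begin{theorem}\label{th:lb}
There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every quantum protocol for \IT{} uses $\tilde\Omega(\Phi)$ qubits, even with prior entanglement. If $t\le n$, it uses $\tilde\Omega(\Phi/\epsilon^2)$ qubits.
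\end{theorem}

The hidden factors are powers of $\log n$ and do not depend on $t$. For constant $\epsilon$ we obtain the following picture.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $t\le n$ & $n\le t\le n\sqrt m$ & $t\ge n\sqrt m$\\ \hline
classical upper bound \cite{AMN19} & $m(n/t)^2$ & $m(n/t)$ & $m^{1/2}$\\
quantum complexity & $\sqrt m\,(n/t)$ & $\sqrt m\,(n/t)^{1/3}$ & $m^{1/3}$
\end{tabular}
\end{center}
For $t\ge n$, the quantum complexity exceeds the square root of the classical complexity by a factor $\tilde\Omega(\min(t/n,\sqrt m)^{1/6})$. This conclusion does not rely on the conjecture of \cite{AMN19}.

\paragraph{Overview of our main techniques.}
Arrange the samples in an $n\times m$ table of counts, with about $s=t/n$ samples per row. Dependence shows up as an excess of samples that share a cell. Alice knows which samples lie in each row, so she can find the collisions in a row by running Ambainis's algorithm~\cite{Amb07} on Bob's symbols. Our protocol averages this subroutine over the rows by amplitude estimation.

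For the lower bound, we approximate the acceptance probability of a protocol by a polynomial in the entries of the table, of degree $d$ close to the communication cost. The difficult range is $n\le t\le n\sqrt m$. There we must bound the total effect on the polynomial of duplicating or deleting single samples. The usual bound of $O(d^2)$ on sensitivity~\cite{NS94} gives only $d=\Omega(\sqrt{m/s})$, the square root of the classical cost. We improve $d^2$ to $\tilde O(d^2/s^{1/3})$.

To do so, we attach $\mu\approx s^{1/3}$ auxiliary bits to each sample. If $r-1$ of them are set, the sample is replaced by $r$ copies with probability $1/r$, and is deleted otherwise. This multiplies the sensitivity by $\mu$, does not increase the degree, and preserves the expected row and column sums. However, a row or column occasionally receives too many samples, and the polynomial need not be bounded on such tables. Repairing this creates terms of high degree. We show that these terms come from few sets of variables, and that they do not increase the sensitivity bound.

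\paragraph{Relation with known results on testing and polynomials.}
Like \cite{AMN19}, our protocol uses the splitting method of \cite{DK16} and the estimator of \cite{CDVV14}. Like \cite{BCLMS20}, it simulates a query algorithm by communication~\cite{BCW98}. The exponent $1/3$ is familiar from the collision problem~\cite{AS04} and from uniformity testing with quantum queries~\cite{BHH11,CFMW10,CKO24}. Query lower bounds do not apply directly here, since each player sees an entire input for free. Our $m^{1/3}$ bound adapts Zhandry's small-range argument~\cite{Zha12}, and our instance for $t\le n$ combines ideas from \cite{Pan08,DK16}.

The passage from symmetrized protocols to polynomials originates with Razborov~\cite{Raz03}. Huang and Ye~\cite[Lemma 4.5]{HY26} recently extended it to tables over a fixed alphabet, with constants that depend on the alphabet size. Lemma~\ref{lem:poly} below has the same outline, with absolute constants on a smaller family of tables. Ben-David, Bouland, Garg and Kothari~\cite{BBGK18} determined the approximate degree of OR composed with any function, including element distinctness. Their theorem would require the rows of the table to vary independently, whereas our polynomials are bounded only when the columns are balanced too. Our repair step is related to the removal of heavy inputs in \cite{RS10,BKT18}. The use of concentration in Lemma~\ref{lem:sens} is related to the dual polynomial for AND in~\cite{BMTW19}.

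\paragraph{Open problem.}
We do not determine the dependence on $\epsilon$ for $t>n$. The query algorithm of \cite{CKO24} suggests that the factor $\epsilon^{-2}$ can be improved when $t\gg n\sqrt m$.

\section{Preliminaries}
\subsection{Definitions and Notations}
We write $\ell=\lceil\log_2n\rceil$ and count the cost of every protocol as at least 1. We assume that $n$ is large, and $o(1)$ refers to $n\to\infty$. For bounded $n$, Theorem~\ref{th:lb} is trivial, and Theorem~\ref{th:ub} follows by sending $O(1)$ samples and running the tester of \cite{DK16}.

A \emph{table} is a matrix of nonnegative integers. Its \emph{margins} are its row and column sums. The table of two strings $x,y$ of equal length has entries $T_{ab}=|\{i:(x_i,y_i)=(a,b)\}|$. We write $e_{ab}$ for the table with a single 1 in cell $(a,b)$, and $T\sim\Poi(\Lambda)$ if the entries $T_{ab}\sim\Poi(\Lambda_{ab})$ are independent.

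We use the Chernoff bound in the following form. If $Z$ is a sum of independent variables in $[0,B]$, or if $Z$ is Poisson and $B=1$, then
\begin{equation}\label{chernoff}
\Pr[Z\ge R]\le2^{-R/B}\qquad\text{for }R\ge6\,\E Z.
\end{equation}
We also use Bernstein's inequality: if $q(\theta)=\sum_ja_je^{i\omega_j\theta}$ is a finite sum with real frequencies $|\omega_j|\le\omega$, then $\sup_{\mathbb R}|q'|\le\omega\sup_{\mathbb R}|q|$.

\subsection{Splitting and the CDVV Estimator}\label{sub:split}
To \emph{split} a distribution with $k$ samples~\cite{DK16}, divide each symbol that occurs $j$ times among them into $j+1$ equally likely new symbols. The alphabet grows by $k$ symbols, and the expected squared $l_2$-norm of the new distribution is at most $1/k$. If the original alphabet has at most $n$ symbols, then with probability $1-o(1)$ every new symbol has mass $O(\ell/k)$, by a Chernoff bound. Splitting the two marginals of $p$ needs no communication and preserves $\|p-\alpha\otimes\beta\|_1$.

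For independent $X\sim\Poi(\lambda)$ and $Y\sim\Poi(\lambda')$, the variable $Z=(X-Y)^2-X-Y$ satisfies~\cite{CDVV14}
\begin{equation}\label{cdvv}
\E Z=(\lambda-\lambda')^2,\qquad \Var Z=4(\lambda-\lambda')^2(\lambda+\lambda')+2(\lambda+\lambda')^2.
\end{equation}

\subsection{Quantum Tools}
Ambainis's algorithm~\cite{Amb07} finds two equal entries in a list of length $r$, or reports that there are none, with bounded error and $O(r^{2/3})$ queries. Amplitude estimation~\cite{BHMT02} uses a circuit and its inverse $O(k)$ times, and with probability $0.99$ estimates its acceptance probability $q$ to within $O(\sqrt q/k+1/k^2)$.

If a protocol with prior entanglement communicates $c$ qubits, then its acceptance probability on input $(x,y)$ can be written~\cite{LS09} as
\begin{equation}\label{factor}
\langle A(x),B(y)\rangle,\qquad\text{where }\|A(x)\|_2,\|B(y)\|_2\le2^c.
\end{equation}

\section{Quantum Protocol}
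This section contains the proof of Theorem~\ref{th:ub}.

\subsection{Description of the Protocol}
Since $\epsilon\ge n^{-1/4}$, the value $t=\lceil Cn\sqrt m\rceil$ satisfies \eqref{ic}. It gives $\Phi=O(m^{1/3})$, so by discarding samples we may assume $t\le\lceil Cn\sqrt m\rceil$. Set
\[
t'=\lfloor t/10\rfloor,\qquad n_1=\min(n,t'),\qquad \tau=\frac{t'^2\epsilon^2}{4nm},\qquad M=20\ell^4.
\]
For two tables $X,Y$ and a row $a$, define
\[
Z_a=\sum_b\big((X_{ab}-Y_{ab})^2-X_{ab}-Y_{ab}\big),\qquad N_a=\sum_b\max(X_{ab}+Y_{ab}-1,0).
\]
Let $\hat Z_a=Z_a$ if $N_a\le M$, and $\hat Z_a=M$ otherwise. Let $\hat Z=\sum_a\hat Z_a=Z^+-Z^-$, where $Z^\pm=\sum_a\max(\pm\hat Z_a,0)$. A cell with $X_{ab}+Y_{ab}=j$ contributes at most $j(j-1)$ to $|Z_a|$, so $|\hat Z_a|\le2M^2$.

\begin{algorithm}[H]
\caption{\bf Quantum Protocol for Independence Testing}
\begin{algorithmic}[1]
\State Alice splits her marginal with $n_1$ samples, and Bob splits his with $m$ samples.
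\State Alice announces two independent $\Poi(t')$ numbers. The first is the number of fresh samples used to form a table $X$. The second is the number of samples of $\alpha\otimes\beta$ used to form a table $Y$. Each of these pairs Alice's half of one fresh sample with Bob's half of another.
\State The players estimate $\hat Z$ by the procedure of Section~\ref{sub:quantum}.
\State They output ``FAR'' if the estimate exceeds $\tau/2$, and ``PRODUCT'' otherwise.
\end{algorithmic}
\end{algorithm}

From now on $p,\alpha,\beta$ denote the split distributions, on at most $2n$ rows and $2m$ columns. By Section~\ref{sub:split}, with probability at least $0.97$,
\begin{equation}\label{flat}
\|\alpha\|_2^2\le100/n_1,\quad\|\beta\|_2^2\le100/m,\quad\|\alpha\|_\infty=O(\ell/n_1),\quad\|\beta\|_\infty=O(\ell/m).
\end{equation}
Fix such a splitting. Then $X\sim\Poi(\Lambda)$ and $Y\sim\Poi(\Lambda')$ are independent, where $\Lambda=t'p$ and $\Lambda'=t'\alpha\otimes\beta$. With probability $1-o(1)$, the $t$ samples suffice and each row of $X+Y$ contains at most
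\[
r=O\big(\ell(1+t/n)\big)=O(\ell\sqrt m)
\]
samples. Alice aborts if either condition fails.

\subsection{The Truncated Estimator}
\begin{lemma}\label{lem:stat}
With probability $0.99-o(1)$ the following statements hold. If $p=\alpha\otimes\beta$, then $|\hat Z|\le\tau/10$. If $\|p-\alpha\otimes\beta\|_1\ge\epsilon$, then $\hat Z\ge4\tau/5$. In both cases $Z^-\le R:=\ell^3t^2/(n_1m)$.
\end{lemma}

\begin{proof}
The contribution of a cell to $Z_a$ is $(X_{ab}-Y_{ab})(X_{ab}-Y_{ab}-1)-2Y_{ab}$, and it is nonnegative if $X_{ab}=0$. Hence $\hat Z_a\ge-2H_a$, where $H_a=\sum_{b:X_{ab}>0}Y_{ab}$. By \eqref{flat},
\[
\E\sum_aH_a\le\sum_{a,b}\Lambda_{ab}\Lambda'_{ab}=O\big(\ell^2t^2/(n_1m)\big),
\]
so $Z^-\le R$ with probability $1-o(1)$. Given $X$ with row sums at most $r$, the variable $H_a$ is Poisson with mean $O(r^2\ell/m)=O(\ell^3)$. Thus with probability $1-o(1)$ every row has $\hat Z_a\ge-O(\ell^3)$.

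Define
\[
\eta_a=\sum_b(\Lambda_{ab}-\Lambda'_{ab})^2,\qquad v_a=\sum_b(\Lambda'_{ab})^2,\qquad g_a=\frac1{2m}\Big(\sum_b|\Lambda_{ab}-\Lambda'_{ab}|\Big)^2.
\]
By \eqref{flat}, both $v_a$ and $g_a$ are $O(\ell^2)$. By Cauchy--Schwarz, $g_a\le\eta_a$, and $\sum_ag_a\ge\tau$ in the far case. For a set $I$ of rows, let the subscript $I$ denote summation over $I$. Equation~\eqref{cdvv} gives
\begin{equation}\label{var}
\E Z_I=\eta_I,\qquad\Var Z_I\le4\eta_Iy+2y^2,\qquad\text{where }y=\sqrt{\eta_I}+2\sqrt{v_I}.
\end{equation}

Let $I=\{a:\eta_a\le\ell^4\}$. If $N\sim\Poi(\nu)$, then $\E e^{\max(N-1,0)}\le e^{6\nu^2}$: this expectation is at most $1+e^{e-1}\nu^2$ for $\nu\le1$, and at most $e^{(e-1)\nu}$ always. For $a\in I$ we have $\sum_b(\Lambda_{ab}+\Lambda'_{ab})^2\le2\eta_a+8v_a\le3\ell^4$, and therefore $\E e^{N_a}\le e^{18\ell^4}$. It follows that $\hat Z_I=Z_I$ with probability $1-o(1)$.

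Next, $\sqrt{v_I}\le100t'/\sqrt{n_1m}$. By \eqref{ic}, we can make $\tau/(1+\sqrt{v_I})$ exceed any given constant by taking $C$ large. Then \eqref{var} and Chebyshev's inequality show that, with probability $0.99$,
\[
|Z_I-\eta_I|\le(\eta_I+\tau)/10.
\]
This settles the product case, in which $I$ contains all rows and $\eta_I=0$.

For $a\notin I$, equation~\eqref{var} gives $\Var Z_a=O(\eta_a^{3/2})$. So $\hat Z_a\ge\min(Z_a,M)\ge\ell^4/2$ with probability $1-O(\ell^{-2})$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the rows outside $I$. The other rows have $\hat Z_a\ge-O(\ell^3)$, and hence $\sum_{a\notin I}\hat Z_a\ge\sum_{a\notin I}g_a$. In the far case we conclude that $\hat Z\ge0.9\sum_ag_a-\tau/10\ge4\tau/5$.
\end{proof}

\subsection{Quantum Approximation}\label{sub:quantum}
Alice can query Bob's symbols in superposition at a cost of $O(\ell)$ qubits. She sends an index register and an answer register, and Bob adds his symbol to the latter and returns both.

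Given $a$, Alice knows the at most $r$ samples in row $a$, and which of the two tables each belongs to. She uses Ambainis's algorithm to find two of them on which Bob's symbols agree, removes one of the two, and repeats. If she finds $M+1$ pairs, then $N_a>M$. Otherwise the pairs found determine the partition of the row's samples into cells, and hence $Z_a$. This computes $\hat Z_a$ with error probability $n^{-10}$ using $\tilde O(r^{2/3})$ qubits.

Let $n_0=O(n_1)$ be the number of nonempty rows. Alice picks a uniformly random nonempty row $a$ and accepts with probability $\max(\pm\hat Z_a,0)/(2M^2)$. Up to $n^{-10}$, the acceptance probability is $Z^\pm/(2M^2n_0)$. She applies amplitude estimation to both circuits with
\[
k=\big\lceil\ell M\sqrt{n_0R}/\tau\big\rceil=\tilde O\big(n\sqrt m/(t\epsilon^2)\big).
\]
Since $R\ge\tau\ge1$, the error in $Z^\pm$ is $o(\tau\sqrt{Z^\pm/R}+\tau)$. On the event of Lemma~\ref{lem:stat} we have $Z^\pm\le R+|\hat Z|$. The error in $\hat Z$ is then $o(\tau+|\hat Z|)$, and the output is correct. The overall success probability exceeds $0.9$, and the communication is $\tilde O(kr^{2/3})=\tilde O(\Phi/\epsilon^2)$. Theorem~\ref{th:ub} follows.

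\section{Quantum Lower Bound}
We turn to Theorem~\ref{th:lb}. Throughout, $c$ denotes the cost of a protocol with prior entanglement.

\subsection{Reduction to Polynomials}
Extend the protocol to strings of any length: it uses the first $t$ positions, and outputs ``PRODUCT'' if there are fewer than $t$. Let $F(T)$ be the probability that it outputs ``FAR'' on a uniformly random pair of strings with table $T$. Put
\[
G(\Lambda)=\E_{T\sim\Poi(\Lambda)}F(T).
\]
If $\|\Lambda\|_1\ge2t$, then $G(\Lambda)$ is within $o(1)$ of the probability of ``FAR'' on $t$ samples from $\Lambda/\|\Lambda\|_1$.

Our hard instances have an additional row, numbered 0, which carries most of the mass. Call a table \emph{padded} if row 0 contains at least $5/6$ of every column sum.

\begin{lemma}\label{lem:poly}
Fix margins with at most $n+1$ columns, each of sum at least $\ell^2$. For every $\delta\in(0,1)$ there is a polynomial $P$ in the entries of $T$, of degree $O(c+\log(1/\delta))$, such that $|F(T)-P(T)|\le\delta$ for all padded tables $T$ with these margins.
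\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Main Technical Result}
In this subsection and the next, $m\le n$, $\ \ell^6\le s\le\sqrt m$, and
\[
\lambda=s/m,\qquad s_1=2s,\qquad s_2=2sn/m.
\]
Note that $\lambda\le1/s=o(1)$. Call an $n\times m$ table $S$ \emph{regular} if its row sums are at most $s_1$, its column sums are at most $s_2$, and
\begin{equation}\label{expand}
\sum_{a\in I,\,b\in J}S_{ab}\le9\lambda|I||J|+20\ell(|I|+|J|)\qquad\text{for all }I\subseteq[n],\ J\subseteq[m].
\end{equation}

\begin{theorem}\label{th:tech}
Let $P$ be a real polynomial of degree at most $d$, where $1\le d\le\sqrt m$. Suppose that $|P|\le2$ on all $n\times m$ tables with row sums at most $6s_1$ and column sums at most $6s_2$. Then every regular table $S$ satisfies
\[
\sum_{a,b}S_{ab}\,\big|P(S+e_{ab})-2P(S)+P(S-e_{ab})\big|=O\big(d^2\ell/s^{1/3}\big).
\]
\end{theorem}

We first show that the quadratic bound on sensitivity tolerates terms of high degree, provided that they come from few sets of variables.

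\begin{lemma}\label{lem:sens}
Let $\HH$ be a nonempty family of subsets of $[N]$, each of size at most $h$, and let $d\ge1$. Suppose that $Q\colon\{0,1\}^N\to[-1,1]$ is a sum of functions, each depending only on the coordinates in one set $H\in\HH$ and at most $d$ others. Then
\[
\sum_{k=1}^N|Q(e_k)-Q(0)|=O\big(d^2+h\log(2N|\HH|)\big).
\]
\end{lemma}

\begin{proof}
By treating positive and negative differences separately, and fixing the other coordinates to 0, it suffices to bound $|\sum_k(Q(e_k)-Q(0))|$. View $Q$ as a diagonal observable on $N$ qubits. For $\omega\in\{\pm1\}^N$ let $\ket{\chi_\omega}=\bigotimes_k(\ket0-i\omega_k\ket1)/\sqrt2$. These vectors form an orthonormal basis, and
\[
\ket{\psi_\theta}:=(\cos\theta\ket0+\sin\theta\ket1)^{\otimes N}=2^{-N/2}\sum_\omega e^{i\theta\sum_k\omega_k}\ket{\chi_\omega}.
\]
The function $q(\theta)=\bra{\psi_\theta}Q\ket{\psi_\theta}$ has $q''(0)=2\sum_k(Q(e_k)-Q(0))$.

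Let $w=\sqrt{2h\ln(2N^4|\HH|)}$. Call $\omega$ good if $|\sum_{k\in H}\omega_k|\le w$ for all $H\in\HH$. By Hoeffding's inequality, all but an $N^{-4}$ fraction of the vectors $\omega$ are good. Keeping only the good terms therefore changes $\ket{\psi_\theta}$ by at most $N^{-2}$ in norm. Define $\tilde q$ like $q$, using this truncated vector. Then $|\tilde q|\le1$ and $|q-\tilde q|\le2N^{-2}$ everywhere.

The entry $\bra{\chi_{\omega'}}Q\ket{\chi_\omega}$ vanishes unless $\omega$ and $\omega'$ agree outside some $H\in\HH$ and $d$ other coordinates. If both vectors are also good, then $|\sum_k\omega_k-\sum_k\omega'_k|\le2w+2d$. So the frequencies of $\tilde q$ are at most $2w+2d$, while those of $q-\tilde q$ are at most $2N$. Applying Bernstein's inequality twice to each function gives $|q''(0)|\le(2w+2d)^2+8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tech}]
Regard $S$ as a set of items, with $S_{ab}$ items in cell $(a,b)$. Giving each item $i$ a multiplicity $z_i\ge0$ produces a new table, and we write $P(z)$ for the value of $P$ on it. The table $S$ corresponds to $z=\mathbf 1$. A \emph{line} is a row (type $k=1$) or a column (type $k=2$). A line of type $k$ is \emph{overloaded} if its multiplicities sum to more than $6s_k$. Set
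\[
\mu=\lfloor s^{1/3}/\ell\rfloor,\qquad j_k=\frac{s_k}{10\mu\ell},\qquad\text{so that }j_2\ge j_1\ge s^{2/3}/5\ge\ell^4/5.
\]
All multiplicities below lie in $\{0,\dots,2\mu\}$.

\emph{Step 1: repairing overloaded lines.} For a line $L$ of type $k$, define an operator $\KK_L$ on functions of $z$. If $L$ is not overloaded in $z$, let $\KK_Lf(z)=f(z)$. Otherwise let
\begin{equation}\label{repair}
\KK_Lf(z)=\sum_{U\subseteq L,\ |U|\le j_k}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}f(z^V),
\end{equation}
where $z^V$ is $z$ with the multiplicities in $L\setminus V$ set to zero. Without the restriction on $|U|$, the sum equals $f(z)$ by M\"obius inversion. The inner sum vanishes if $f$ does not depend on some item of $U$. Therefore $\KK_L$ fixes every function that depends on at most $j_k$ items of $L$.

The sum \eqref{repair} has at most $(2s_k+1)^{j_k}\le\Gamma_k:=2^{2j_k\ell}$ terms, because $s_k\le2n$. In each $z^V$, the line $L$ has total multiplicity at most $2\mu j_k\le s_k$, and no other line has become overloaded. Operators of the same type act on disjoint variables and commute. Define
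\[
\tilde P=\Big(\prod_{\text{rows }L}\KK_L\Big)\Big(\prod_{\text{columns }L}\KK_L\Big)P.
\]
If $z$ has $o_k(z)$ overloaded lines of type $k$, then
\begin{equation}\label{growth}
|\tilde P(z)|\le2\,\Gamma_1^{o_1(z)}\Gamma_2^{o_2(z)}.
\end{equation}
If it has none, then $\tilde P(z)=P(z)$.

\emph{Step 2: a bounded function on the cube.} Attach bits $u_{i1},\dots,u_{i\mu}$ to each item $i$, and let $r_i=1+\sum_lu_{il}$. Independently for each item, let $z_i=r_i$ with probability $1/r_i$, and $z_i=0$ otherwise. Define $Q(u)=\E[\tilde P(z)\mid u]$.

For every $u$ we have $\E z_i=1$. By \eqref{chernoff}, a line of type $k$ is overloaded with probability at most $2^{-3s_k/\mu}=2^{-30j_k\ell}$. Lines of the same type are independent, so $\E\,\Gamma_k^{2o_k(z)}\le(1+n^{-26})^n\le2$. Now \eqref{growth} and Cauchy--Schwarz give $|Q(u)|\le4$ for all $u$.

We have $Q(0)=P(S)$. If exactly one bit of $u$ is set, and its item lies in cell $(a,b)$, then $Q(u)=\frac12P(S+e_{ab})+\frac12P(S-e_{ab})$. Hence
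\begin{equation}\label{gain}
\sum_{|u|=1}|Q(u)-Q(0)|=\frac\mu2\sum_{a,b}S_{ab}\big|P(S+e_{ab})-2P(S)+P(S-e_{ab})\big|.
\end{equation}

\emph{Step 3: the terms of $Q$.} Consider a monomial $\prod_iz_i^{d_i}$ of $P$. Let $J$ be the set of columns that contain more than $j_2$ of its variables, so that $|J|\le d/j_2$. The operators of all other columns fix the monomial. The column operators therefore turn it into a function of the items in the columns $J$, multiplied by its remaining factors.

Let $I$ be the set of rows in which this product depends on more than $j_1$ items. By \eqref{expand},
\[
j_1|I|\le d+9\lambda|I||J|+20\ell(|I|+|J|).
\]
Here $\lambda|J|\le\lambda d\le1$, $\ 20\ell|J|\le d$, and $9+20\ell\le j_1/2$. It follows that $|I|\le4d/j_1$. The operators of the rows outside $I$ fix the product. So the image of the monomial in $\tilde P$ is a function of the items in the lines $I$ and $J$, multiplied by the factors $z_i^{d_i}$ of the other items. For $d_i\ge1$, the expectation $\E[z_i^{d_i}\mid u]=r_i^{d_i-1}$ has degree less than $d_i$ in $u$.

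Thus Lemma~\ref{lem:sens} applies to $Q/4$, where each set in $\HH$ consists of all the bits in at most $4d/j_1$ rows and at most $d/j_2$ columns. There are $N\le n^3$ bits. If $4d<j_1$, we may take $h=0$. Otherwise
\[
h\le\mu\Big(\frac{4ds_1}{j_1}+\frac{ds_2}{j_2}\Big)=50d\mu^2\ell,\qquad\log(2N|\HH|)=O\Big(\frac{d\ell}{j_1}\Big)=O\Big(\frac{d\mu\ell^2}{s}\Big).
\]
The product of these two quantities is $O(d^2\mu^3\ell^3/s)=O(d^2)$. So the left side of \eqref{gain} is $O(d^2)$, which proves the theorem.
\end{proof}

\subsection{The Middle Range}
\begin{proposition}\label{pr:mid}
Let $m\le n$ and $\ell^6\le s=t/n\le\sqrt m$. For a small absolute constant $\epsilon$, testing independence on $\{0,\dots,n\}\times\{0,\dots,m\}$ requires $c+\ell=\Omega\big(\sqrt{m/\ell}\,/s^{1/3}\big)$.
\end{proposition}

\begin{proof}
Here $a$ ranges over $[n]$ and $b$ over $[m]$. Let $K=1000$, and define a matrix $\Lambda^0$ of rank one by
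\[
\Lambda^0_{ab}=\lambda,\qquad\Lambda^0_{a0}=Ks,\qquad\Lambda^0_{0b}=Kt/m,\qquad\Lambda^0_{00}=K^2t.
\]
The matrices $\sigma_{ab}=e_{ab}+e_{00}-e_{a0}-e_{0b}$ have zero margins. For $\zeta\in[-1,1]^{n\times m}$, let
\[
\Lambda(\zeta)=\Lambda^0+\frac\lambda2\sum_{a,b}\zeta_{ab}\sigma_{ab}.
\]
Choose $\zeta$ uniformly. With probability $1-o(1)$ we have $\|\zeta\|_1\ge0.4nm$, and then the normalization of $\Lambda(\zeta)$ is at distance at least $\epsilon:=1/(5(K+1)^2)$ from the product of its marginals. Hence $g(\gamma)=\E_\zeta G(\Lambda(\gamma\zeta))$ satisfies $g(1)-g(0)\ge1/3-o(1)$.

Let $D_{ab}=\partial_{ab}+\partial_{00}-\partial_{a0}-\partial_{0b}$ be the derivative along $\sigma_{ab}$. Integrating by parts in $\zeta_{ab}$ gives
\[
g'(\gamma)=\frac{\gamma\lambda^2}8\,\E_\zeta\sum_{a,b}(1-\zeta_{ab}^2)\,D_{ab}^2G(\Lambda(\gamma\zeta)).
\]
So there are a matrix $\Lambda$ in our family and weights $w_{ab}\in[0,1]$ such that
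\begin{equation}\label{laplace}
\lambda^2\sum_{a,b}w_{ab}D_{ab}^2G(\Lambda)\ge1.
\end{equation}
Fix them, and let $T\sim\Poi(\Lambda)$.

\emph{Step 1: passing to fixed margins.} Put
\[
E_{ab}=\partial_{ab}\partial_{00}-\partial_{a0}\partial_{0b},\qquad R_{ab}=D_{ab}+E_{ab}=(1+\partial_{ab})(1+\partial_{00})-(1+\partial_{a0})(1+\partial_{0b}).
\]
We claim that replacing $D_{ab}$ by $R_{ab}$ changes the left side of \eqref{laplace} by $o(1)$. Let $\pi_\Lambda$ be the mass function of $\Poi(\Lambda)$. For a multi-index $\kappa$ we have $\partial^\kappa G=\E[F(T)h_\kappa(T)]$, where $h_\kappa=\partial^\kappa\pi_\Lambda/\pi_\Lambda$. Differentiating the identity
\[
\sum_T\frac{\pi_{\Lambda+\xi}(T)\,\pi_{\Lambda+\xi'}(T)}{\pi_\Lambda(T)}=\exp\Big(\sum_{\text{cells }v}\xi_v\xi'_v/\Lambda_v\Big)
\]
shows that the functions $h_\kappa$ are orthogonal, with $\E h_\kappa^2=\kappa!/\Lambda^\kappa$.

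The operator $R_{ab}^2-D_{ab}^2=2D_{ab}E_{ab}+E_{ab}^2$ has $O(1)$ monomials. Each involves row $a$, column $b$, and no other nonzero row or column. So no monomial occurs for two pairs $(a,b)$. Both $\Lambda_{ab}\Lambda_{00}$ and $\Lambda_{a0}\Lambda_{0b}$ are at least $nm\lambda^2$, which is at least $\lambda$, and every entry of $\Lambda$ is at least $\lambda/2$. Thus every monomial has $\Lambda^\kappa=\Omega(nm\lambda^3)$. By orthogonality and Cauchy--Schwarz, the change in \eqref{laplace} is $O(\lambda^2\cdot\lambda^{-3/2})=o(1)$, as claimed.

The operator $1+\partial_v$ replaces $F(T)$ by $F(T+e_v)$ in the definition of $G$. Also, $\E f(T+e_v)=\E[T_vf(T)]/\Lambda_v$ for bounded $f$. These two facts give
\begin{equation}\label{switch}
R_{ab}^2G=\E\big[W_{ab}\,\nabla_{ab}F(T)\big],\qquad W_{ab}=\frac{T_{ab}T_{00}T_{a0}T_{0b}}{\Lambda_{ab}\Lambda_{00}\Lambda_{a0}\Lambda_{0b}},
\end{equation}
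where $\nabla_{ab}F(T)=F(T+\sigma_{ab})-2F(T)+F(T-\sigma_{ab})$. These three matrices have the same margins, and they are nonnegative whenever $W_{ab}\ne0$.

\emph{Step 2: applying Theorem~\ref{th:tech}.} Call $T$ typical if its entries in row 0 and column 0 are within a factor 2 of those of $\Lambda^0$, and its inner $n\times m$ part is regular. By \eqref{chernoff}, a given pair $(I,J)$ violates \eqref{expand} with probability at most $n^{-20(|I|+|J|)}$. Each of the other $O(n)$ conditions fails with probability $e^{-\Omega(s)}$. So $T$ is typical with probability at least $1-n^{-10}$. Since $\E W_{ab}^2=O(1/\lambda)$, Cauchy--Schwarz shows that atypical tables contribute $o(1)$ to $\lambda^2\sum_{a,b}|R_{ab}^2G|$.

Fix a typical $T$. Apply Lemma~\ref{lem:poly} to its margins with $\delta=1/t$. This gives a polynomial $P$ of degree at most $d=O(c+\ell)$. We may assume $d\le\sqrt m$, since otherwise we are done. The margins express row 0 and column 0 as affine functions of the inner part, so we regard $P$ as a polynomial in the inner part.

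Every inner part with row sums at most $6s_1=12s$ and column sums at most $6s_2=12t/m$ extends to a padded table with these margins. Indeed, its entries $(a,0)$ are at least $Ks/2-12s\ge0$. Outside row 0, column $b$ contains at most $12t/m$ of a total of at least $Kt/(2m)$, and column 0 contains at most $(2K+2)t$ of a total of at least $K^2t/2$. Hence $|P|\le2$ on all such inner parts, and Theorem~\ref{th:tech} gives
\[
\sum_{a,b}T_{ab}|\nabla_{ab}F(T)|=O\big(d^2\ell/s^{1/3}+1\big).
\]
For typical $T$ we have $W_{ab}=O(T_{ab}/\lambda)$. Combining this with \eqref{laplace} and \eqref{switch}, we get $1\le O(\lambda d^2\ell/s^{1/3})+o(1)$. That is, $d^2=\Omega(m/(\ell s^{2/3}))$.
\end{proof}

\subsection{Few Samples}
\begin{proposition}\label{pr:few}
Let $m$ be even and $m\ell^2\le t\le2n$. For every $\epsilon$ below a small absolute constant, testing independence on $\{0,\dots,n\}\times[m]$ requires $c=\Omega\big(n\sqrt m/(t\epsilon^2)\big)$.
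\end{proposition}

\begin{proof}
Let $s=t/n$, let $K$ be a large constant, and put $L=Kt/m$ and $\gamma=3(K+3)\epsilon\le1$. We define a random matrix $\Lambda$. Every entry of row 0 is $L$. Each row $a\in[n]$ is independently \emph{heavy} with probability $s/4$, and \emph{light} otherwise. The entries of a heavy row are $4/m$. In case 0, the entries of a light row are $s/m$. In case 1, they are $(1+\gamma\xi_b)s/m$, where $\xi\in\{\pm1\}^m$ is a uniformly random vector with zero sum, drawn afresh for each row.

Case 0 gives a product distribution. With probability $1-o(1)$, the rows in $[n]$ have total weight at most $3t$ and the light rows have weight at least $t/3$. Let $p$ be the normalization of $\Lambda$, and $p_a$ its conditional distribution in row $a$. In case 1, the triangle inequality and $\alpha_0\ge1/2$ then give
\[
\|p-\alpha\otimes\beta\|_1=\sum_{a\ge0}\alpha_a\|p_a-\beta\|_1\ge\sum_{a\ge1}\alpha_a\|p_a-p_0\|_1\ge\epsilon.
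\]
So $\E F(T)$ differs by at least $1/3-o(1)$ between the two cases.

\emph{Step 1: a single row.} The number $k_a$ of samples in row $a$ has the same law in both cases, and $\E k_a^4=O(s)$. Given $k_a=k\ge2$, the row is light with probability
\[
w_k\le\frac{s^k}{(s/4)e^{-4}4^k}=O(s2^{-k}).
\]
List Bob's $k$ symbols in this row in random order. In case 0 the list is uniform on $[m]^k$. In case 1 it is uniform if $k\le1$. For $k\ge2$, its $\chi^2$-divergence from uniform is
\begin{equation}\label{chi}
w_k^2\Big(\E\big(1+\gamma^2\langle\xi,\xi'\rangle/m\big)^k-1\Big)\le\frac{w_k^22^k\gamma^4}{m-1}=O\Big(\frac{s^2\gamma^4}m\Big),
\end{equation}
where $\xi'$ is an independent copy of $\xi$. Here we used $(1+y)^k\le1+ky+2^ky^2$ for $|y|\le1$, and $\E\langle\xi,\xi'\rangle^2=m^2/(m-1)$.

In both cases the law of the list is invariant under permutations of $[m]$. We can therefore generate it as $\phi_a(u_a)$, where $\phi_a$ is a uniform permutation of $[m]$ and $u_a$ is an independent \emph{pattern}: a list whose symbols are named $1,2,\dots$ in order of first appearance. Let $\nu_a^0,\nu_a^1$ be the two laws of $u_a$ given $k_a$. By \eqref{chi}, the angle between the unit vectors $\sqrt{\nu_a^0}$ and $\sqrt{\nu_a^1}$ is $\theta_a=O(s\gamma^2/\sqrt m)$.

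\emph{Step 2: fixing the margins.} Let $S(u)\in\mathbb Z^m$ be the sum of the rows $1,\dots,n$ of the table, and let $V$ be row 0. Let $u_a^*=(\min(i,m))_{i\le k_a}$. Replace $V$ by $V+\Delta$, where $\Delta=S(u^*)-S(u)$, and set $F=0$ if an entry becomes negative. The margins now do not depend on $u$.

We bound the effect of this replacement. The contributions of the rows to $\Delta$ are independent, and have mean zero because $\phi_a$ is uniform. The contribution of row $a$ has squared norm at most $2k_a^2$. It vanishes unless the row repeats a symbol, which has probability at most $k_a^2/m$ given $k_a$. So $\E\|\Delta\|_2^2=O(t/m)$.

The Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|_2$ between $\Poi(L)$ and its shift by 1 is at most $L^{-1/2}$, since the $\chi^2$-divergence of the shift is $1/L$. Use the triangle inequality in each coordinate and subadditivity of the squared distance across coordinates. Given $\Delta$, this bounds the total variation distance between $V$ and $V+\Delta$ by $\|\Delta\|_2/\sqrt L$. The replacement therefore changes $\E F$ by $O(K^{-1/2})$. For large $K$, a gap of $1/4$ remains.

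\emph{Step 3: the degree bound.} For every $u$, we have $S(u)_b\le\sum_ak_a\mathbf 1[\phi_a^{-1}(b)\le k_a]$. With probability $1-o(1)$, all $k_a$ are at most $\ell$ and $\sum_ak_a^2=O(t)$. By \eqref{chernoff} and $t/m\ge\ell^2$, with probability $1-o(1)$ we then have $S(u)_b=O(t/m)$ for all $b$ and $u$. Also $V_b\ge L/2$ for all $b$ with probability $1-o(1)$. For large $K$, these events make the modified table padded for \emph{every} $u$.

The law of $(k,\phi,V)$ is the same in both cases. So we can fix a value for which these events hold and the conditional gap is at least $1/5$. Lemma~\ref{lem:poly} with $\delta=1/100$ gives a function $P(u)$, bounded by 2, that is a sum of functions of at most $d=O(c)$ patterns each.

Let $\ket{\psi_a(x)}$ be the vector $\sqrt{\nu_a^0}$ rotated towards $\sqrt{\nu_a^1}$ by the angle $x\theta_a$. Let $q(x)$ be the expectation of the diagonal observable $P$ in the state $\bigotimes_a\ket{\psi_a(x)}$. Then $|q|\le2$ on $\mathbb R$, the frequencies of $q$ are at most $2d\max_a\theta_a$, and $q(1)-q(0)\ge1/6$. Bernstein's inequality gives $d=\Omega(\sqrt m/(s\gamma^2))$.
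\end{proof}

\subsection{Arbitrarily Many Samples}
We use the following lemma of Zhandry~\cite{Zha12}. If a real polynomial $q$ of degree $d$ satisfies $0\le q(1/r)\le1$ for all positive integers $r$, then $|q(1/r)-q(0)|=O(d^3/r)$ for all such $r$.

\begin{proposition}\label{pr:many}
For every $t$, testing independence on $[m]\times[m]$ with $\epsilon=1/2$ requires $c=\Omega(m^{1/3})$.
\end{proposition}

\begin{proof}
Let $J$ be the $m\times m$ matrix with all entries $1/m$. For a doubly stochastic matrix $S$, the distribution $p_S=(J+S)/(2m)$ has uniform marginals. By \eqref{factor}, the probability of ``FAR'' on $p_S$ is
\[
\Big\langle A,\big(J+\tfrac12(S-J)\big)^{\otimes t}B\Big\rangle=\sum_{U\subseteq[t]}2^{-|U|}\Big\langle A,\big((S-J)^{\otimes U}\otimes J^{\otimes([t]\setminus U)}\big)B\Big\rangle,
\]
where inner products are taken under the uniform measure on $[m]^t$. Since $S-J=(I-J)S(I-J)$, the operators on the right act on mutually orthogonal subspaces and have norm at most 1. Dropping the terms with $|U|>d=2c+7$ therefore changes the sum by at most $4^c2^{-d}<1/100$. What remains is a polynomial $P(S)$ of degree at most $d$.

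Let $S$ be the average of $r$ independent uniform permutation matrices. Expand a monomial of degree $k$ in $S$, and group the terms according to which factors use the same permutation. Its expectation is a fixed linear combination of the numbers $r^{-k}r(r-1)\cdots(r-j+1)$ with $j\le k$. Hence $\E P(S)=q(1/r)$ for a polynomial $q$ of degree at most $d$. We have $|q(1/r)|\le2$ for all $r$, and letting $r\to\infty$ gives $q(0)=P(J)$.

For $r=\lfloor m/2\rfloor$, at least half of the entries of $S$ vanish, so $\|p_S-p_J\|_1\ge1/2$. Thus $q(1/r)-q(0)\ge1/4$. Zhandry's lemma, applied to $(q+2)/4$, gives $d^3=\Omega(m)$.
\end{proof}

\subsection{Combining the Three Bounds}
\begin{proof}[Proof of Theorem~\ref{th:lb}]
Shrinking an alphabet or adding samples can only make the problem easier. Suppose first that $t\le n$. Apply Proposition~\ref{pr:few} with $n-1$ in place of $n$, and with the largest even $m'\le\min(m,t/\ell^2)$ in place of $m$. By \eqref{ic} we have $t\ge\max(m,n^{2/3})$, so $m'\ge2$ and $m'=\tilde\Omega(m)$. This gives $c=\tilde\Omega(\Phi/\epsilon^2)$.

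Now suppose that $t>n$, and let $s=t/(n-1)$. If $\sqrt m\le2\ell^6$, then $\Phi=\tilde O(1)$ and there is nothing to prove. If $s>\sqrt{m-1}$, then $\Phi=O(m^{1/3})$ and Proposition~\ref{pr:many} applies. Otherwise, increase $s$ to $\ell^6$ if it is smaller, and apply Proposition~\ref{pr:mid} with $n-1$ and $m-1$.
\end{proof}

\appendix
\section{Polynomial Approximation on Padded Tables}\label{app}
We prove Lemma~\ref{lem:poly}. Let $N_b$ be the prescribed column sums, and let $N=\sum_bN_b$. Bob's input $y$ is uniform over the strings with $N_b$ occurrences of each symbol $b$. The symmetric group $S_N$ acts on vector-valued functions of $y$. For $V\subseteq[N]$, let $\Pi_V$ be the orthogonal projection that averages over the permutations fixing $V$ pointwise. Thus $\Pi_Vf(y)=\E[f\mid y_V]$. Let $\bar\Pi_k$ be the average of $\Pi_V$ over all sets $V$ of size $k$. We say that an irreducible representation of $S_N$ has \emph{level} $j$ if its Young diagram has $j$ boxes outside the first row.

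\begin{lemma}\label{lem:level}
On an irreducible representation of level $j$, the operator $\bar\Pi_k$ is a nonnegative scalar. The scalar is positive exactly when $j\le k$, and it is at most $2^{-j}$ if $k\le N/3$.
\end{lemma}

\begin{proof}
The operator commutes with $S_N$, so it is a scalar by Schur's lemma. Taking traces, the scalar is the dimension of the $S_{N-k}$-fixed subspace divided by the dimension of the representation. By the branching rule, this is the fraction of standard tableaux that have $1,\dots,N-k$ in the first row. It is positive exactly when $j\le k$.

Let $j\le k\le N/3$, and let $\rho$ be the number of standard tableaux of the diagram with its first row removed. At most $\binom kj\rho$ tableaux have $1,\dots,N-k$ in the first row. There are at least $\binom{N-j}j\rho$ tableaux in total, since the lower rows may use any $j$ numbers from $\{j+1,\dots,N\}$. The ratio is at most $(k/(N-j))^j\le2^{-j}$.
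\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By \eqref{factor}, $F(T)=\E\langle A(x),B(y)\rangle$, where $(x,y)$ is uniform with table $T$. For $d\le N$, write $B=B_\le+B_>$, where $B_\le$ is the orthogonal projection of $B$ onto the levels at most $d$. This decomposition depends only on the margins. Define $P(T)=\E\langle A(x),B_\le(y)\rangle$.

By Lemma~\ref{lem:level}, $B_\le$ lies in the image of $\bar\Pi_d$. It is therefore a combination, with vector coefficients, of indicators $\mathbf 1[y_U=w]$ with $|U|=d$. Let $k_{ab}$ be the entries of the table of $(x_U,w)$, and let $(z)_k$ denote a falling factorial. Then
\[
\Pr[y_U=w\mid x]=\prod_a\frac{\prod_b(T_{ab})_{k_{ab}}}{\big(\sum_bT_{ab}\big)_{\sum_bk_{ab}}}.
\]
The denominators and the law of $x$ depend only on the margins. So $P$ is a polynomial of degree at most $d$ in the entries of $T$.

It remains to bound the error. The \emph{profile} of a pair $(y,V)$ is the vector that counts each symbol in $y_V$. Let $\varphi(v)=\E\|\Pi_VB_>(y)\|_2^2$, where $(y,V)$ is uniform among the pairs of profile $v$. Take $V=\{i:x_i\ne0\}$. Its profile $v$ satisfies $v_b\le N_b/6$, because $T$ is padded. Given $x$ and $y_V$, the rest of $y$ is uniformly arranged. So Cauchy--Schwarz gives
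\[
|F(T)-P(T)|\le2^c\sqrt{\varphi(v)}.
\]

The function $\varphi$ is nondecreasing in each coordinate. Indeed, for $v\le v'$, choose $(y,V,V')$ uniformly with $V\subseteq V'$ and with profiles $v,v'$. Then $\Pi_VB_>(y)$ and $\Pi_{V'}B_>(y)$ are the conditional expectations of $B_>(y)$ given $(V,y_V)$ and given $(V,V',y_{V'})$, respectively, and Jensen's inequality applies.

Now let $V'$ be a uniform set of size $k=\lfloor N/3\rfloor$, independent of $y$, and let $v'$ be its profile. The Chernoff bound for sampling without replacement gives $\Pr[v'_b<N_b/6]\le e^{-\Omega(\ell^2)}$. So $v'\ge v$ with probability at least $1/2$. By Lemma~\ref{lem:level},
\[
\varphi(v)\le2\,\E\varphi(v')=2\langle B_>,\bar\Pi_kB_>\rangle\le2\cdot2^{-d}4^c.
\]
The error is therefore at most $\delta$ for $d=\lceil4c+1+2\log_2(1/\delta)\rceil$. If this value exceeds $N$, take $d=N$ instead, for which $B_>=0$.
\end{proof}

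\end{document}
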